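# Learning by dilution, one pattern at a time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A perceptron with $N$ fixed random weights is trained by removing bonds, each removal being caused by a single pattern. We prove that its storage capacity is of order $\sqrt{N\ln N}$, however often the training set is presented, both for random outputs and for outputs given by a teacher. A simple perceptron-like algorithm reaches this order. With many more patterns, no such rule does better on the training set than on new inputs. The bound follows from a theorem valid in every dimension: if $p$ Gaussian patterns exchange $o(p^2)$ bits to select a direction, their stabilities along it remain Gaussian.

## 1. Introduction

A network can learn without changing the strength of any synapse. López and Kinzel [1] took a perceptron with $N$ random weights and allowed only the removal of bonds. For weights $\pm1$ their replica calculation gives a capacity of $0.59N$ patterns, in agreement with [2]. Their Hebb-like algorithm sums over the whole training set before removing anything, and they point out that an on-line prescription would be preferable. The earlier rule which they discuss removes every bond that is frustrated in some pattern. It can be run on-line, but it stores only about $\ln N$ patterns.

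We ask how many patterns can be stored if each removal is caused by one pattern, but the training set may be presented *forever*. Repetition might be expected to restore the full capacity, as it does for continuous weights. A rule which acts only rarely responds to an average over all patterns, and it can even single out the worst one.

We show that the capacity is nevertheless of order $\sqrt{N\ln N}$. The upper bound holds at zero stability, for arbitrary rules and without a time limit. It also shows that, if bonds may grow back, the storage of $\alpha N$ patterns requires at least of order $N/\ln N$ switches per bond.

Known algorithms with linear capacity for binary weights use resources which are absent here. Those of Kim and Roche [3] and of Jo and Lee [4] inspect all patterns when they fix a bond. The rule studied numerically in [5] has hidden synaptic states which change many times. Kinzel and Urbanczik [6] found a related obstruction for discrete weights trained on $O(N)$ fresh examples.

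General bounds do not reach our regime. An algorithm which extracts $D$ bits from $p$ patterns has a gap of order at most $\sqrt{D/p}$ between learning and generalization error [7]. Likewise, all projections of $p$ Gaussian points are Gaussian when $N\ll p$ [8]. For dilution, both results need $p\gg N$. We replace the condition $D\ll p$ by the optimal condition $D\ll p^2$, provided that each message depends on a single pattern. The closest results known to us are the improved bounds for model averaging in [9], and the quadratic memory bounds of Dagan, Kur and Shamir [10] for finding null vectors and separators in a single pass. Our proof borrows the use of product structure and data processing from distributed estimation [11], and the Gaussian blurring of the weight vector from PAC-Bayes theory [12].

Section 2 defines the rules and states the bound. It is proved for random outputs in section 3 and for a teacher in section 4. Section 5 gives the matching algorithm, and section 6 contains a summary.

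## 2. The model for pattern-by-pattern dilution

The inputs $\xi^1,\dots,\xi^p\in\mathbb R^N$ have independent standard Gaussian components. The outputs $s^\mu$ are either independent fair signs or are given by a teacher, $s^\mu=\operatorname{sgn}(B\cdot\xi^\mu)$. The weights $J$ and the teacher $B$ are independent of the inputs. We put $z^\mu=s^\mu\xi^\mu$.

A dilution vector $c\in\{0,1\}^N$ defines the student $W_i=c_iJ_i$. Its learning error $\epsilon_L$ is the fraction of patterns with $W\cdot z^\mu\le0$. Its generalization error $\epsilon_G$ is $1/2$ for random outputs. For a teacher it is $\pi^{-1}\arccos R$, where $R=W\cdot B/(|W||B|)$. If $W=0$, both errors are 1.

The *history* is the list of all dilution vectors so far, with the indices of the patterns which caused the changes. A *pattern-by-pattern rule* starts from $c=(1,\dots,1)$ and repeats the following step.

> Each pattern $\mu$ independently draws a waiting time $T_\mu\in(0,\infty]$ and a proposal for a new dilution vector. Their distribution may depend in any way on $\mu$, $(\xi^\mu,s^\mu)$, $J$ and the history. The proposal with the smallest time is carried out, ties being broken at random. Learning ends if all times are infinite.

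This includes the usual schemes of presentation:

- Suppose that patterns are shown in random order, and that pattern $\mu$ causes a change with probability $q_\mu$, however small. Then take $T_\mu$ exponential with rate $q_\mu$.
- For cyclic order, take the number of presentations until $\mu$ would first cause a change.
- To select the worst pattern, as in [13], take $T_\mu$ increasing in $W\cdot z^\mu$.

A *switch* is a change of one $c_i$. A rule is *irreversible* if it only removes bonds, in which case it makes at most $N$ switches.

**Theorem 1.** *Let $N\to\infty$, and consider pattern-by-pattern rules which make at most $S\ge1$ switches, where*
$$S\ln(Np)=o(p^2).$$
*For random outputs and for any teacher, the maximum of $|\epsilon_L-\epsilon_G|$ over all dilution vectors visited tends to zero in probability.*

The theorem holds for every sequence of rules, so it has the following uniform consequence. For each $\eta>0$ there is a constant $C$ such that, for large $N$ and $p\ge C\sqrt{N\ln N}$, any irreversible rule keeps $\epsilon_L\ge\epsilon_G-\eta$ at all times with probability at least $1-\eta$. For random outputs the student thus never does appreciably better than guessing.

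## 3. The bound for random input–output relations

Here the $z^\mu$ are independent with the standard Gaussian law $\gamma$. We condition on $J$ and the $s^\mu$, which are independent of them.

Regard the patterns as $p$ players. Player $\mu$ knows $z^\mu$ and has private random numbers. In a *protocol* the players write messages on a blackboard, whose contents determine who writes next and when to stop. The final contents $\Pi$ determine a unit vector $w$, and $u_\mu=w\cdot z^\mu$ are the stabilities. The protocol has *size* $D$ if $\Pi$ takes at most $e^D$ values.

The event that the board has given contents is an intersection of conditions on single players. Given the first $t$ messages, the $z^\mu$ are therefore independent, with laws $\rho_{\mu,t}$, and $\rho_{\mu,t}$ changes only when $\mu$ writes. The final laws satisfy
$$\sum_\mu\mathbb E\,\mathrm{KL}(\rho_{\mu,\infty}\|\gamma)=I(z^1,\dots,z^p;\Pi)\le D,\tag{1}$$
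where KL is relative entropy and $I$ is mutual information.

Waiting times could carry unlimited information. However, the rule uses only the identity of the winner, and this is cheap to find.

**Lemma 2.** *A rule with at most $S\le p^2$ switches can be simulated by a protocol of size $O(S\ln(Np))$, which fails with probability $O(p^{-1}\ln p)$.*

*Proof.* Consider one step. Player $\mu$ forms the key $(T_\mu,V_\mu)$, with $V_\mu$ uniform on $[0,1]$, and keys are ordered lexicographically. Given the board, the keys are independent and have no atoms. Let $F$ be the conditional distribution function of the smallest key, and put $U_\mu=F(T_\mu,V_\mu)$. Then $\min_\mu U_\mu$ is uniform on $[0,1]$.

Divide $[0,1]$ into $M=p^3$ equal cells and go through them from the left. For each cell the players say in turn whether their $U_\mu$ lies in it. Stop after the first occupied cell, declaring failure at once if a second player occupies it. Otherwise its occupant has the smallest key. It writes its proposal, or ends the protocol if its time is infinite.

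The search reaches the last $j$ cells with probability $j/M$. The next cell is then occupied with probability $1/j$. By independence it contains two or more players with probability at most $1/j^2$. A step therefore fails with probability at most $(1+\ln M)/M$, and there are at most $S+1$ steps.

Each search is described by one cell and at most two players. The proposals are described by the list of switched bonds, with a mark at the end of each step. This gives the stated size. ∎

The scale $p^2$ is visible in the conditional means $\bar z^\mu$ of the patterns. These are martingales, of which only one moves at a time. Since $|\bar z^\mu|^2\le2\,\mathrm{KL}(\rho_{\mu,\infty}\|\gamma)$ at the end of the protocol, (1) gives
$$\mathbb E\Big|\sum_\mu\bar z^\mu\Big|^2=\sum_\mu\mathbb E|\bar z^\mu|^2\le2D.$$
The expected mean stability is thus at most $\sqrt{2D}/p$. This does not settle the storage problem, since all stabilities might be positive and tiny. We need their whole distribution.

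**Theorem 3.** *Consider protocols with $p\to\infty$ and $D=o(p^2)$, in arbitrary dimensions. Fix $\eta>0$, and let $A$ be a nonrandom set of at least $\eta p$ players. Then the empirical distribution of $(u_\mu)_{\mu\in A}$ converges weakly, in probability, to the standard Gaussian.*

*Proof.* We represent $e^{\theta u_\mu-\theta^2/2}$ by a likelihood ratio, evaluated at a blurred copy of $\theta w$. The blurring will be too weak to affect one player, but so strong that the copy reveals only $o(p)$ bits about the board.

*Preparation.* Divide $[-p,p]$ into cells of length $1/p$. At the end let each player announce the cell containing $u_\mu$, or that $|u_\mu|>p$. This adds $O(p\ln p)$ to the size. We may thus assume that it is part of the protocol, and that $p\le D=o(p^2)$. Put $\lambda=D^{-1/2}$, so that
$$\lambda\to0,\qquad \frac{\lambda D}{p}=\frac1{\lambda p}=\frac{\sqrt D}{p}\to0.\tag{2}$$

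Next we recode all messages as fair bits, by arithmetic coding. Divide $[0,1]$ into intervals whose lengths are the conditional probabilities of the next message, given the board. The writer draws a uniform point in the interval of its message and announces binary digits until the interval is identified. This takes finitely many digits almost surely.

The resulting bits $m_t=\pm1$ are fair given their predecessors. Given the original messages, they are independent of the patterns, so (1) is unchanged. From now on $t$ counts bits. After the end we append fair bits which belong to no player.

Let $\mathcal E$ be an event determined by the board, with $\mathbb P(\mathcal E)\ge\eta$. Let $\mu$ be uniform in $A$, and let $Y\sim\mathcal N(0,\lambda\,\mathrm{Id})$, both independent of everything else. Write $\mathbb P'$ and $\mathbb E'$ for conditioning on $\mathcal E$. Events of vanishing probability under $\mathbb P$ also have vanishing probability under $\mathbb P'$.

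We use the inequality $\int f\,d\rho\le\mathrm{KL}(\rho\|\gamma)+\ln\int e^f d\gamma$ with $f(z)=(w\cdot z)^2/4$. Together with (1) it gives $\mathbb E u_\mu^2\le4D/(\eta p)+2$. Hence $\mathbb P(|u_\mu|>p)\to0$, and $\lambda u_\mu\to0$ in probability.

It suffices to show that $u_\mu$ is asymptotically standard Gaussian under $\mathbb P'$, for every choice of $\mathcal E$. Indeed, up to a vanishing error, the empirical mean of a bounded Lipschitz function of the stabilities is determined by the announced cells. If it deviated upwards or downwards by a fixed amount with probability bounded away from zero, we could take that deviation as $\mathcal E$, decreasing $\eta$ if necessary.

*Likelihood ratios.* Let $k_g$ be the density of $\mathcal N(g,(1-\lambda)\mathrm{Id})$ with respect to $\gamma$, and define
$$L_t(g)=\int k_g\,d\rho_{\mu,t},\qquad L_t^\theta=L_t(Y+\theta w).$$
Here $w$ is the *final* output. For fixed $g$ and $\mu$, the process $L_t(g)$ is a positive martingale under $\mathbb P$, starting at 1. Directly from the Gaussian density,
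$$k_{y+\theta w}(z)=k_y(z)\exp\frac{\theta\,w\cdot(z-y)-\theta^2/2}{1-\lambda}.\tag{3}$$

We need three properties. The first is
$$\sup_t|L_t^0-1|\to0\quad\text{in probability}.\tag{4}$$
To see it, let $z\sim\rho_{\mu,\infty}$ and $z'\sim\gamma$ be independent. By the symmetry of the Mehler kernel, $x\mapsto L_\infty(\sqrt\lambda\,x)$ is the density of $\sqrt\lambda\,z+\sqrt{1-\lambda}\,z'$ with respect to $\gamma$. The entropy decay implied by the Gaussian logarithmic Sobolev inequality [14] says that this law has relative entropy at most $\lambda\,\mathrm{KL}(\rho_{\mu,\infty}\|\gamma)$. Pinsker's inequality and (1) give
$$\mathbb E|L_\infty^0-1|\le\sqrt{2\lambda D/(\eta p)}\to0.$$
Since $Y$ is independent of the board, Doob's maximal inequality yields (4).

Secondly, on the event $|u_\mu|\le p$ the final law $\rho_{\mu,\infty}$ confines $w\cdot z$ to within $1/p$ of $u_\mu$. Also $w\cdot Y\sim\mathcal N(0,\lambda)$ and $\lambda u_\mu\to0$. Equations (3) and (4) therefore give, for fixed $\theta$,
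$$L_\infty^\theta\big/e^{\theta u_\mu-\theta^2/2}\to1\quad\text{in probability}.\tag{5}$$

Thirdly, (3) shows that $k_{y+\theta w}^2=e^{\theta^2/(1-\lambda)}k_y\,k_{y+2\theta w}$. For $\lambda\le1/2$ the Cauchy–Schwarz inequality then gives, at all times,
$$(L_t^\theta)^2\le e^{2\theta^2}L_t^0\,L_t^{2\theta}.\tag{6}$$

*The drift is small.* Fix $\theta$ and $K\ge1$, and let $X_t$ be $L_t^\theta$, stopped when it first exceeds $K$. This need not be a martingale, since $g=Y+\theta w$ depends on future bits. We claim that nevertheless
$$\mathbb E'X_\infty\to1.\tag{7}$$

Put $\beta_t=\mathbb E'[m_t\mid g,m_1,\dots,m_{t-1}]$. Compare the law of $(g,m_1,m_2,\dots)$ under $\mathbb P'$ with the law in which $g\sim\mathcal N(0,\lambda\,\mathrm{Id})$ is independent of a sequence of fair bits. Conditioning first on the bits shows that the relative entropy is $\ln(1/\mathbb P(\mathcal E))+\theta^2/(2\lambda)$. Conditioning first on $g$, and using the chain rule and Pinsker's inequality, shows that it is at least $\frac12\sum_t\mathbb E'\beta_t^2$. Each bit has at most one writer, so by (2)
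$$\zeta:=\mathbb E'\sum_{t:\ \mu\text{ writes }m_t}\beta_t^2\le\frac{\theta^2/\lambda+2\ln(1/\eta)}{\eta p}\to0.$$

For fixed $g$ and $\mu$, the process $L_t(g)$ is a positive martingale driven by fair bits. Hence $X_t=X_{t-1}+m_td_t$, where $d_t$ is determined by $\mu$, $g$ and the earlier bits, and $|d_t|\le X_{t-1}$. Moreover $d_t=0$ unless $\mu$ writes $m_t$ and $X_{t-1}\le K$. In particular $X_t\le2K$.

Let $v_n=\mathbb E'\sum_{t\le n}d_t^2$. Expanding $X_n^2$ gives
$$v_n=\mathbb E'X_n^2-1-2\,\mathbb E'\sum_{t\le n}X_{t-1}d_t\beta_t\le4K^2+2K\sqrt{\zeta v_n}.$$
Thus $\sqrt{v_n}\le2K(1+\sqrt\zeta)$, and
$$|\mathbb E'X_n-1|=\Big|\mathbb E'\sum_{t\le n}d_t\beta_t\Big|\le\sqrt{\zeta v_n}\le2K(\sqrt\zeta+\zeta).$$
Letting $n\to\infty$ proves (7).

*Removing the stopping.* From (7) and Markov's inequality,
$$\mathbb P'\big(\sup_tL_t^\theta>K\big)\le1/K+o(1).\tag{8}$$
By (5) with $\theta=\pm1$, the variables $u_\mu$ are tight.

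The convexity inequality (6) improves (8). If $L_t^\theta>K$ and $L_t^0\le2$, then $L_t^{2\theta}>K^2e^{-2\theta^2}/2$. Applying (4), and (8) at $2\theta$, we get for all sufficiently large fixed $K$
$$\mathbb P'\big(\sup_tL_t^\theta>K\big)\le2e^{2\theta^2}/K^2+o(1).$$
Outside this event $X_\infty=\min(L_\infty^\theta,K)$, and both quantities always lie in $[0,2K]$. With (5) and (7) it follows that
$$\Big|\mathbb E'\min\big(e^{\theta u_\mu-\theta^2/2},K\big)-1\Big|\le4e^{2\theta^2}/K+o(1).$$
Pass to any subsequential limit $u$ in law, and then let $K\to\infty$. We obtain $\mathbb E e^{\theta u}=e^{\theta^2/2}$ for every real $\theta$, so $u$ is standard Gaussian. ∎

*Proof of Theorem 1 for random outputs.* Fix $\eta>0$ and simulate the rule by Lemma 2. At each dilution vector, ask $\lceil2\eta^{-2}\ln p\rceil$ uniformly sampled patterns whether they are misclassified. Halt if the sampled error differs from $\epsilon_G$ by more than $2\eta$. The sampled indices are public random numbers, and the answers add $O(S\ln p)$ to the size.

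By Hoeffding's inequality, all of these at most $p^2+1$ estimates are accurate to within $\eta$, with probability tending to one. Suppose that the rule visits a vector with $|\epsilon_L-\epsilon_G|>3\eta$. Then, except with vanishing probability, the protocol halts at a vector with $|\epsilon_L-\epsilon_G|>\eta$. For this vector $W\ne0$, and we output $w=W/|W|$. In all other cases the output is arbitrary.

Theorem 3 holds for every sequence of protocols, so it may be applied conditionally on the public numbers. It says that the fraction of nonpositive stabilities tends to $1/2$. The event in question therefore has vanishing probability. ∎

A rule might also read a clock, which the history does not provide. If it stops after $T$ presentations, in an order independent of the data, then the times and positions of its switches already form a protocol of size $O(S\ln(NT))$. For polynomial $T$ the conclusion is unchanged.

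## 4. Outputs given by a teacher

*Proof of Theorem 1 for a teacher.* Write
$$z^\mu=y_\mu B/|B|+z_\perp^\mu.$$
The $y_\mu$ are absolute values of standard Gaussians. The $z_\perp^\mu$ are standard Gaussian in the hyperplane orthogonal to $B$, and are independent of the $y_\mu$ and $s^\mu$. Make $B$, $J$, the $y_\mu$ and the $s^\mu$ public, and give $z_\perp^\mu$ to player $\mu$.

Run the same protocol as before. For its output take the unit vector $w\perp B$ in
$$W/|W|=R\,B/|B|+\sqrt{1-R^2}\,w,$$
chosen arbitrarily if $|R|=1$. Pattern $\mu$ is misclassified precisely when $Ry_\mu+\sqrt{1-R^2}\,u_\mu\le0$.

Apply Theorem 3 to the sets of players whose $y_\mu$ lies in a given interval. It follows that the joint empirical law of $(y_\mu,u_\mu)$ converges in probability to the product of a half-Gaussian and a Gaussian. The empirical distribution function of $u_\mu/y_\mu$ therefore converges to the Cauchy distribution function. The convergence is uniform, because the limit is continuous. At the point $-R/\sqrt{1-R^2}$ the limit equals $\pi^{-1}\arccos R$. Hence $\epsilon_L-\epsilon_G\to0$ for the vector at which the protocol halts, and the proof ends as before. ∎

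Now let $|J_i|=1$, and let the teacher have independent fair $\pm1$ components or standard Gaussian components, independently of $J$. Only bonds with $B_iJ_i>0$ can contribute positively to $R$. The Cauchy–Schwarz inequality gives, for every dilution vector,
$$\max(R,0)^2\le\sum_{i:\,B_iJ_i>0}B_i^2\big/|B|^2\longrightarrow\tfrac12.$$
For $p\gg\sqrt{N\ln N}$, every irreversible rule thus misclassifies at least a fraction $1/4-o(1)$ of its own training set. This holds even if the rule is told the teacher.

## 5. A simple perceptron-like dilution algorithm

Let $|J_i|=1$, fix a stability parameter $\kappa\ge0$, and put $a_{\mu i}=J_iz_i^\mu$. Present the patterns in random or cyclic order, and use the following rule:

> If the field $N^{-1/2}\sum_ic_ia_{\mu i}$ of the presented pattern is below $\kappa$, remove the surviving bond with the smallest $a_{\mu i}$.

The rule is irreversible and has no memory other than $c$.

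**Theorem 4.** *Let the outputs be random, or be given by an independent $\pm1$ or Gaussian teacher. If*
$$p\le\frac{\sqrt{N\ln N}}{10(1+\kappa)},$$
*then with probability tending to one the algorithm stops after fewer than $N/2$ removals, with all fields at least $\kappa$.*

*Proof.* We begin with random outputs, for which the $a_{\mu i}$ are independent standard Gaussians.

*An urn process.* Condition on the order of presentation and on the unordered set of entries in each row of the matrix $a$. The rows are then independent uniform permutations of these sets. Reveal each column when its bond is removed.

The revealed data determine all fields, and hence the pattern $\mu$ which causes the next removal. The removed position depends only on row $\mu$. By induction, the surviving entries of the rows remain in independent uniform orders. At each step, therefore, row $\mu$ loses its smallest entry, which we call a *push*. Every other row independently loses a uniformly chosen entry.

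We follow the first $t_0=\lfloor N/2\rfloor$ removals. When $n$ bonds survive, let $x_\nu$ be $\sqrt N$ times the mean of the surviving entries in row $\nu$. The field is $(n/N)x_\nu$, so a row is pushed only if $x_\nu\le2\kappa$. Removal of an entry $a$ changes $x_\nu$ by
$$\Delta=\frac{x_\nu-\sqrt N\,a}{n-1}.\tag{9}$$
For a push $\Delta\ge0$. For all other rows $\Delta$ has conditional mean zero.

*Pushes remain large.* Call an entry *hostile* if it is below $-0.9\sqrt{\ln N}$. This has probability $N^{-0.405+o(1)}$. With probability $1-O(1/N)$, every row initially has the following properties:

- all its entries, and $x_\nu$, have modulus at most $3\sqrt{\ln N}$;
- its sum of squares is at most $1.1N$;
- a fraction at least $N^{-0.41}$ of its entries is hostile.

Since $n-1\ge N/2$, equation (9) then gives $|\Delta|\le12\sqrt{\ln N/N}$. For a row which is not pushed, it also gives a conditional variance of at most $9/N$.

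By Azuma's inequality, with probability $1-O(1/N)$ the martingale parts of all $x_\nu$ stay of order $\ln N$. A row is pushed only when $x_\nu\le2\kappa$, so the sum of its pushes is also $O(\ln N)$. Hence $|x_\nu|=O(\ln N)$ throughout.

As long as a row contains a hostile entry, each of its pushes satisfies
$$\Delta\ge0.89\sqrt{\ln N/N}\tag{10}$$
for large $N$. During this time it is therefore pushed only $O(\sqrt{N\ln N})$ times.

The hostile fraction of a row changes by at most $2/N$ per step, and has mean increment zero when the row is not pushed. The pushes change it by $O(\sqrt{\ln N/N})$ in total. By Azuma's inequality so do the other steps, in all rows, with probability $1-O(1/N)$. This is much smaller than $N^{-0.41}$. No row runs out of hostile entries, and (10) holds throughout.

*A potential.* In the spirit of the perceptron convergence proof [15], put
$$\Phi=\sum_\nu\phi(x_\nu),\qquad\phi(x)=\max(b-x,0)^2,\qquad b=2+4\kappa.$$
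Stop the process if (10) or the bound on the $|x_\nu|$ fails. We have $\phi(x+\Delta)\le\phi(x)+\phi'(x)\Delta+\Delta^2$, and $\phi'(x)\le-4(1+\kappa)$ for $x\le2\kappa$. For large $N$, the conditional mean change of $\Phi$ in one removal is therefore at most
$$\frac{9p}{N}-3.5(1+\kappa)\sqrt{\frac{\ln N}{N}}.$$

Initially $\Phi$ has mean at most $(b^2+1)p$ and variance $O(p)$. The rows are conditionally independent and $\phi'=O(\ln N)$, so the martingale part of $\Phi$ has total variance $O(p\ln^2N)$. By Chebyshev's inequality, these two fluctuations together are at most $0.02\sqrt{N\ln N}$, except with probability $O(N^{-0.4})$.

If $t_0$ removals took place, we would then have
$$0\le\Phi\le(b^2+5.5)\,p-\big(1.75(1+\kappa)-0.02-o(1)\big)\sqrt{N\ln N}.$$
Since $b^2+5.5\le16(1+\kappa)^2$, the first term is at most $1.6(1+\kappa)\sqrt{N\ln N}$. The right side is negative, a contradiction. So the algorithm stops earlier, except with probability $O(N^{-0.4})$. It can stop only when all fields are at least $\kappa$.

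*The teacher.* Relative to the case of random outputs, the $z^\mu$ have the joint density
$$\Lambda=\mathbb E_B\prod_\mu2\cdot\mathbf 1\{B\cdot z^\mu>0\}.$$
Let $q$ be the normalized overlap of two independent teachers. For both types of teacher $\mathbb E e^{\pm pq}\le e^{p^2/2N}$. Hence
$$\mathbb E\Lambda^2=\mathbb E\Big(1+\frac2\pi\arcsin q\Big)^p\le\mathbb E e^{p|q|}\le2N^{0.005}.$$
By the Cauchy–Schwarz inequality, the probability of failure is $O\big((N^{0.005}N^{-0.4})^{1/2}\big)$, which tends to zero. ∎

For random outputs and $\kappa=0$, Lemma 2 turns this algorithm, at its largest load, into a protocol of size $O(p^2)$ which makes every stability positive. The condition $D=o(p^2)$ in Theorem 3 therefore cannot be relaxed to $D=O(p^2)$.

## 6. Conclusion

For weights $\pm1$, irreversible dilution driven by one pattern at a time has a storage capacity of order $\sqrt{N\ln N}$. This holds for random outputs and for an independent teacher. Removing the most harmful bond of a misclassified pattern reaches this order. It is not improved by unlimited repetition, by selection of the worst pattern, or by a record of all previous removals.

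The reason is that $N$ removals convey only of order $N\ln N$ bits between the patterns, whereas of order $p^2$ bits are needed to alter the distribution of their stabilities. Summing over the training set before removing bonds, as in [1], avoids this cost. If regrowth is used instead, Theorem 1 requires at least of order $N^2/\ln N$ switches to store $\alpha N$ random patterns.

We have determined the order of the capacity, but not its constant. The upper bound allows arbitrary weights but uses Gaussian inputs, and the analysis of the algorithm also uses $|J_i|=1$. We have not shown that the bound on the number of switches can be attained when regrowth is allowed.
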